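# Entanglement without an idler gives no exponential advantage for learning a bosonic random displacement channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangling $n$ bosonic modes with a shielded idler makes it possible to learn the characteristic function of a random displacement channel from a number of samples independent of $n$. We ask whether entanglement still helps when no mode can be shielded, so that a probe can be entangled only with the probes of other copies of the channel. For qubit Pauli channels it does, since two copies reveal the moduli of the eigenvalues efficiently. We prove that for bosons it does not. We allow any number of parallel copies, arbitrary entangled inputs, collective measurements, and coherent processing between layers of channel uses. Up to factors polynomial in $n$, learning all frequencies $|\beta|^2\le\kappa n$ still takes $e^{2\kappa n}$ samples for $\kappa\le1/2$ and $(2e\kappa)^n$ samples for $\kappa\ge1/2$. A single-copy Gaussian scheme is optimal within a factor $O(n)$. The proof rests on an uncertainty relation for measuring the same random Weyl operator on many entangled systems. It also shows that, for qudits of prime dimension $d$, parallel copies can replace the idler at a cost $\Theta(1/\epsilon)^{2d}$ for accuracy $\epsilon$.

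---

Entanglement can reduce exponentially the number of experiments needed to characterize a quantum process [1,2]. Oh *et al.* [3] established such an advantage for random displacement channels on $n$ bosonic modes, and it has since been observed in a photonic experiment [4]. Their scheme sends one half of a two-mode squeezed vacuum (TMSV) through the channel and keeps the other half, the *idler*, away from it. Their lower bound concerns schemes that probe and measure one copy of the channel at a time.

These two classes of schemes differ in two resources: entanglement, and a place that the channel does not reach. The second can be the harder one to supply, for example when the channel is the noise acting on every mode of a device. It is therefore natural to ask whether other copies of the channel can play the part of the idler. For qubit Pauli channels they can, as we recall below. Entangled idler-free probes are also known to help in discriminating patterns of Gaussian channels [5].

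Existing lower bounds do not answer this question. Those of Refs. [3,4], and the bound for Pauli channels with concatenation [6], allow only one probe register. Multi-copy bounds are known for learning displacement amplitudes of states without access to the conjugate state [7–9], and for learning general channels [10]. For bosons they cover measurements on $O(1/\epsilon)$ copies at a time. The channel bounds of Ref. [10] also allow an ancilla, so they cannot apply to the task of Ref. [3], which an ancilla makes easy.

In this work we determine the sample complexity of idler-free learning up to a factor $O(n)$, with no restriction on the number of entangled copies, the probe energy, or the depth of the scheme. It is exponential in $n$, and it is attained with no entanglement between copies. We then give an exponential bound for channels of fixed finite energy, and a qudit theorem that connects the qubit and bosonic answers.

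*Problem Setup.—* Write $\omega(\alpha,\beta)=2\,\mathrm{Im}(\alpha^\dagger\beta)$ for $\alpha,\beta\in\mathbb C^n$. A random displacement channel and its characteristic function are

$$
\Lambda(\rho)=\int d^{2n}\alpha\,p(\alpha)D(\alpha)\rho D^\dagger(\alpha),\qquad
\lambda(\beta)=\int d^{2n}\alpha\,p(\alpha)e^{i\omega(\alpha,\beta)}. \tag{1}
$$

The *learning task* is that of Ref. [3]. A scheme uses $\Lambda$ at most $N$ times and retains a classical record. It then receives a query $\beta$ with $|\beta|^2\le\kappa n$. For each $\Lambda$ and each such $\beta$, it must estimate $\lambda(\beta)$ to within $\epsilon$ with probability at least $2/3$.

An *idler-free scheme* proceeds in layers. In layer $t$ it holds $M_t$ registers of $n$ modes each, in an arbitrary joint state, and $\Lambda^{\otimes M_t}$ acts on them. The scheme then applies an arbitrary quantum instrument, which produces a classical outcome and the registers of the next layer. The instruments and the numbers $M_t$ may depend on earlier outcomes, subject to $\sum_tM_t\le N$.

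Classical memory is free, as is quantum workspace inside an instrument. The only restriction is that no quantum system bypasses a layer. The entanglement-free schemes of Ref. [3] are the case $M_t=1$ with destructive measurements.

Our bounds are expressed through

$$
V_n(x)=\max_{1\le k\le n}\frac{x^k}{k!}. \tag{2}
$$

For fixed $\kappa$, and up to a factor $\Theta(\sqrt n)$, $V_n(2\kappa n)$ equals $e^{2\kappa n}$ if $\kappa\le1/2$ and $(2e\kappa)^n$ if $\kappa\ge1/2$.

*Schemes.—* Consider first an $n$-qubit Pauli channel. Send the two halves of $n$ Bell pairs through two copies of it, and measure in the Bell basis. The outcome gives a bounded unbiased estimator of the square of every Pauli eigenvalue. Thus $O(\epsilon^{-4})$ uses determine the modulus of any eigenvalue, whereas single-register schemes need exponentially many [2,6].

The bosonic analogue sends both halves of a TMSV with squeezing $r$ through $\Lambda$. If the two displacements are $\alpha$ and $\alpha'$, a Bell measurement returns $\alpha-\alpha'^*$ plus Gaussian noise. The outcome has characteristic function

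$$
\lambda(\beta)\,\lambda(\beta^*)\,e^{-e^{-2r}|\beta|^2}. \tag{3}
$$

A peak at $\beta$ is invisible unless there is another at $\beta^*$. This rules out only one scheme. More copies, grid states, or an encoding of the idler across many registers might still succeed.

As a benchmark we use a scheme with no entanglement between copies. It sends a randomly oriented squeezed vacuum through the channel and projects the output onto displaced versions of the same state. For $\kappa\le1/2$ it uses no squeezing and is the Vacuum+Heterodyne scheme of Ref. [3]. In Sec. S2 of the Supplemental Material (SM) we show the following.

**Theorem 1.** *If $2\kappa n\ge1$, a nonadaptive single-copy Gaussian scheme solves the learning task with $N=\lceil30\,n\,\epsilon^{-2}V_n(2\kappa n)\rceil$.*

*Lower bound.—* Our main result is that no idler-free scheme does substantially better.

**Theorem 2.** *Let $n\ge1$, $\kappa>0$ and $0<\epsilon<1/3$. Every idler-free scheme that solves the learning task satisfies*

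$$
N\ge0.01\,\epsilon^{-2}\,V_n(2\kappa n). \tag{4}
$$

*For $\epsilon<1/6$, the same bound holds even if only $|\lambda(\beta)|$ has to be estimated.*

With an idler and $r=\Omega(\log n)$, $O(\epsilon^{-2})$ uses suffice at fixed $\kappa$ [3]. The whole exponential advantage therefore depends on shielding part of the probe. Although Eq. (4) covers a much larger class of schemes, it also exceeds the single-copy bound $0.01\epsilon^{-2}(1+1.98\kappa)^n$ of Ref. [3] by an exponential factor. The complete proof is in SM S3.

*Proof Sketch.* We use the three-peak channels $\Lambda_\gamma$ of Ref. [3]:

$$
\begin{aligned}
p_\gamma(\alpha)&=(\pi\bar n)^{-n}e^{-|\alpha|^2/\bar n}\,[1+2\eta_0\sin\omega(\alpha,\gamma)],\\
\lambda_\gamma(\beta)&=e^{-\bar n|\beta|^2}+i\eta_0e^{-\bar n|\beta-\gamma|^2}-i\eta_0e^{-\bar n|\beta+\gamma|^2}.
\end{aligned} \tag{5}
$$

Here $\bar n$ is the number of photons added per mode. In the notation of Ref. [3], $\bar n=1/2\sigma^2$ and $\eta_0=2\epsilon_0$.

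A learner can distinguish $\Lambda_\gamma$ from $\Lambda_0$ once a random $\gamma$ is announced. Its record must then carry information about the phases $\omega(\alpha_j,\gamma)$ of the $N$ displacements. We show that, given the record, noisy versions of these phases are close to *jointly* uniform.

Within a layer, the noisy phases are distributed exactly like the outcomes of measuring one Weyl operator, labelled by $\gamma$, on each of $M$ entangled systems. Their distribution involves $3^M$ correlators, labelled by $s\in\{0,\pm1\}^M$. Bounding these one at a time is useless once $M$ is much larger than $n$.

Instead we bound how well one outcome can be predicted from the others. The operators labelled $(s,\gamma)$ and $(s',\gamma')$ commute up to a phase proportional to $(s\cdot s')\,\omega(\gamma,\gamma')$. Averaging over $\gamma$ and $\gamma'$ suppresses every pair with $s\cdot s'\ne0$. The pairs with $s\cdot s'=0$ are not suppressed, but positivity of the Euclidean inner product lets us insert the weight $s\cdot s'$, which removes them. A contraction that tensorizes then controls the remaining sum independently of $M$. ∎

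*Effect of finite energy.—* Like Theorem 2 of Ref. [3], our Theorem 2 is a worst-case statement whose proof lets the noise energy grow. Some noise is necessary for hardness, since grid states can read small displacements directly [11]. The next theorem shows that $O(n)$ photons per mode suffice. It even allows the learner to postpone the final measurement until the query is known (SM S3 C).

**Theorem 3.** *Let $0<\eta_0\le1/4$ and $\bar n\ge\max\{4\kappa n,\eta_0^{-2}\}$. There is a distribution of $\gamma$ on $|\gamma|^2\le\kappa n$ with the following property. An idler-free scheme with at most $T$ layers and $N$ uses is given $\Lambda_0$ or $\Lambda_\gamma$ with equal probability, and keeps its final quantum output until $\gamma$ is announced. If it identifies the channel with probability at least $2/3$, then*

$$
NT\ge0.01\,\eta_0^{-2}\,V_n(\kappa n). \tag{6}
$$

Since we may take $T\le N$, this is exponential in $n$ at every depth.

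*From qubits to bosons.—* For qudits, the integer $s\cdot s'$ matters only modulo $d$, so its nonzero multiples of $d$ escape the averaging. This is the only place where the uncertainty relation distinguishes qudits from bosons, and it leads to the following result (SM S4).

**Theorem 4.** *Let $d$ be prime and $0<\epsilon\le1/15$. Let $N_d$ be the least number of uses with which a one-layer idler-free scheme can estimate the modulus of a subsequently queried eigenvalue of any $n$-qudit Pauli channel, to within $\epsilon$ and with probability at least $2/3$. There are absolute constants $c,C>0$ such that*

$$
c\min\{d^n\epsilon^{-2},\;d^{-1}(10\epsilon)^{-2d}\}\le N_d\le C\min\{d^n\epsilon^{-2},\;d\,\epsilon^{-2d}\}. \tag{7}
$$

The upper bound uses the commuting $d$-fold tensor powers of Weyl operators, as in Refs. [9,10], where the scaling $\epsilon^{-2d}$ appears for other tasks. The lower bound here holds however many copies are entangled.

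*Discussion.—* For random displacement channels, entanglement between copies, collective measurements and concatenation together save at most a factor $O(n)$ over a single-copy Gaussian scheme. The reason is not simply that the hard channels break entanglement. The hard qubit channels do so too, and Bell pairs across two copies still detect them.

The obstruction is that all copies of the channel orient phase space in the same way. Pairing $\Lambda$ with its mirror image, whose displacement density is $p(\alpha^*)$, would turn the product in Eq. (3) into $|\lambda(\beta)|^2$. Conjugate states [7,8] and negative-mass reference oscillators [12] help for the same reason. Theorem 2 implies that polynomially many copies of $\Lambda$ cannot simulate such a pair without an idler.

Two questions remain open. We have not closed the factor $O(n)$ between Theorems 1 and 2. We also have not proved an exponential idler-free bound at constant $\bar n$ and constant $\epsilon$, a regime in which Ref. [3] does obtain one for single-copy schemes.

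---

# Supplemental Material

## S1. Preliminary

We use the Weyl relations

$$
D(\alpha)D(\beta)=e^{-i\omega(\alpha,\beta)}D(\beta)D(\alpha),\qquad
D^\dagger(\alpha)D(\beta)D(\alpha)=e^{i\omega(\alpha,\beta)}D(\beta). \tag{S1}
$$

The characteristic function $\chi_A(\beta)=\mathrm{Tr}[AD(\beta)]$ determines $A$, and $\mathrm{Tr}[A^\dagger B]=\pi^{-n}\int\overline{\chi_A}\chi_B$. The twirling identity is $\pi^{-n}\int d^{2n}y\,D(y)AD^\dagger(y)=\mathrm{Tr}[A]\,\mathbb 1$.

Densities of angles are taken relative to the uniform probability measure on the torus. For such a density $F$, write $\mathrm{KL}(F)=\int F\ln F$ for its relative entropy to the uniform distribution. We use convexity, the chain rule, data processing, and

$$
\tfrac12\|F-1\|_1^2\le\mathrm{KL}(F)\le\|F-1\|_2^2. \tag{S2}
$$

Noise of *visibility* $\eta$ is a random angle with density $\nu_\eta(\xi)=1+2\eta\cos\xi$. For $s\in\{0,\pm1\}^M$, $|s|$ denotes the number of nonzero entries.

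### A. Measure-and-prepare relation

We need an exact decomposition of each peak of Eq. (5). A related approximate description of broad displacement channels appears in Ref. [13].

Let $\bar n>1$ and define $r>0$ by $\cosh2r=\bar n$. With $\hat n$ the total photon number, put

$$
S=(\cosh r)^{-n}(\tanh r)^{\hat n},\qquad S_y=D(y)SD^\dagger(y),
$$

$$
\mu=\frac{\bar n\,\gamma}{\sqrt{\bar n^2-1}},\qquad a_\gamma=\exp\frac{\bar n|\gamma|^2}{\bar n^2-1}.
$$

Thus $S^2$ is a thermal state. We claim that

$$
\int d^{2n}\alpha\,p_0(\alpha)e^{-i\omega(\alpha,\gamma)}D(\alpha)\rho D^\dagger(\alpha)
=a_\gamma\int\frac{d^{2n}y}{\pi^n}\,\mathrm{Tr}[S_y\rho S_yD(\mu)]\;S_yD^\dagger(\mu)S_y. \tag{S3}
$$

The left side has characteristic function $e^{-\bar n|\beta-\gamma|^2}\chi_\rho(\beta)$. For the right side, the characteristic function of a TMSV (Ref. [3], SM S2 A) gives

$$
g(\beta):=\mathrm{Tr}[SD^\dagger(\mu)SD(\beta)]
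=\exp\!\Big[-\tfrac{\bar n}{2}(|\beta|^2+|\mu|^2)+\sqrt{\bar n^2-1}\,\mathrm{Re}\,\mu^\dagger\beta\Big].
$$

Hence $a_\gamma g(\beta)^2=e^{-\bar n|\beta-\gamma|^2}$.

By Eq. (S1), $A_y=S_yD^\dagger(\mu)S_y$ has characteristic function $e^{i\omega(y,\beta-\mu)}g(\beta)$. The scalar factor in the integrand of Eq. (S3) is therefore

$$
\mathrm{Tr}[A_y^\dagger\rho]=\pi^{-n}\int d^{2n}\beta'\,e^{-i\omega(y,\beta'-\mu)}g(\beta')\chi_\rho(\beta').
$$

The integral over $y$ converges in trace norm by the twirling identity. Fourier inversion shows that the right side of Eq. (S3) has characteristic function $a_\gamma g(\beta)^2\chi_\rho(\beta)$, which proves the claim.

Equation (S3) tensorizes. On $M$ registers we apply it with $\gamma$ replaced by $s_j\gamma$ in register $j$, and write $D(s\mu)=\bigotimes_jD(s_j\mu)$ and $S_y=\bigotimes_jS_{y_j}$. The prefactor is then $a_\gamma^{|s|}$.

## S2. Sample complexity of the Gaussian scheme

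We prove Theorem 1 with an estimator of classical-shadow type [14]. Fix $\tau\ge1$. For each use, draw a Haar-random $O\in U(n)$ and prepare the squeezed vacuum $|A\rangle$ with

$$
\chi_A(\beta)=\exp\!\big[-\tfrac12\big(\tau|\mathrm{Re}\,O\beta|^2+\tau^{-1}|\mathrm{Im}\,O\beta|^2\big)\big].
$$

Measure the output with the POVM $\pi^{-n}D(\zeta)|A\rangle\langle A|D^\dagger(\zeta)$. Given the displacement $\alpha$, the difference $\zeta-\alpha$ has density $\pi^{-n}\chi_A^2$, whose characteristic function is $\chi_A^2$. Therefore

$$
\frac{\chi_A(\beta)^2e^{i\omega(\zeta,\beta)}}{G(\beta)},\qquad G(\beta)=\mathbb E_O\,\chi_A(\beta)^4,
$$

is an unbiased estimator of $\lambda(\beta)$ with second moment $1/G(\beta)$. Put $x=2\kappa n$. By Chebyshev's inequality, it suffices to show that $1/G(\beta)\le10nV_n(x)$ whenever $2|\beta|^2\le x$.

If $1\le x\le n$, take $\tau=1$, so that $1/G\le e^x$. The bound $k!\le e\sqrt k\,(k/e)^k$ with $k=\lfloor x\rfloor$ gives $V_n(x)\ge e^{x-2}/\sqrt n$, which is enough.

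If $x>n$, note that $b=|\mathrm{Re}\,O\beta|^2/|\beta|^2$ has the $\mathrm{Beta}(n/2,n/2)$ distribution, and that

$$
G\ge\mathbb E\,e^{-x[\tau b+(1-b)/\tau]}.
$$

Choose $b_0<1/2$ with $b_0(1-b_0)=(n/2x)^2$, and set $\tau=\sqrt{(1-b_0)/b_0}$. The exponential is at least $e^{-n}$ for $b\le b_0$. Moreover,

$$
\Pr[b\le b_0]\ge\frac{\int_0^{b_0}[b(1-b)]^{n/2-1}(1-2b)\,db}{B(n/2,n/2)}
=\frac{(n/x)^n}{nB(1/2,n/2)}\ge\frac{(n/x)^n}{\sqrt{4\pi n}}.
$$

Here we used $B(n/2,n/2)=2^{1-n}B(1/2,n/2)$ and $B(1/2,n/2)=\int_{-\pi/2}^{\pi/2}\cos^{n-1}\vartheta\,d\vartheta\le\sqrt{4\pi/n}$. It follows that $1/G\le e\sqrt{4\pi}\,n\,x^n/n!\le10nV_n(x)$. ∎

## S3. Fundamental limits for idler-free schemes

We adopt the regularity convention of Ref. [3]. Individual outcomes are described by bounded operators or bounded completely positive maps. For continuous outcomes these are densities, and sums over outcomes mean integrals. By adding unused calls, we may assume that a scheme always makes exactly $N$ calls.

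Let $P(o|\vec\alpha)$ be the probability of the record $o$ when the $j$th call applies $D(\alpha_j)$. Then $\sum_oP(o|\vec\alpha)=1$, and the distribution of the record under $\Lambda$ is the average of $P(o|\vec\alpha)$ over $\vec\alpha\sim p^{\otimes N}$.

The record determines a partition of $\{1,\dots,N\}$ into layers. Fix $o$, one of its layers $I$, and the displacements $\alpha_{I^c}$ in the other layers. Composing the maps before and after layer $I$ gives

$$
P(o|\vec\alpha)=\mathrm{Tr}\big[E\,D(\alpha_I)\rho D^\dagger(\alpha_I)\big]. \tag{S4}
$$

Here $\rho\ge0$ is trace class, $E\ge0$ is bounded, and neither depends on $\alpha_I$. Both act on the $|I|$ registers of that layer *and on nothing else*. This is how the absence of an idler enters the proof.

### A. Lower bound for idler-free schemes

The main tool is the following uncertainty relation, which is proved in Sec. S3 B. For $M=1$ it is a bound of the kind familiar from quantum-to-classical randomness extraction [15]. Its content is that the same $\gamma$ can be reused on any number of entangled systems.

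**Lemma 1.** *Let $\gamma$ have distribution $q$. Let $U_1(\gamma),\dots,U_M(\gamma)$ be unitaries, measurable in $\gamma$, such that*

$$
U_j(\gamma)U_l(\gamma')=e^{i\delta_{jl}w(\gamma,\gamma')}U_l(\gamma')U_j(\gamma) \tag{S5}
$$

*for a real function $w$. Let $K_m$ be the norm of the integral operator on $L^2(q)$ with kernel $e^{imw}$. For a state $\varrho$ independent of $\gamma$, and visibilities $0\le\eta_\gamma\le\eta\le1/3$, define the probability density*

$$
F_\gamma(\phi)=\mathrm{Tr}\Big[\varrho\prod_{j=1}^M\big(1+\eta_\gamma e^{i\phi_j}U_j^\dagger(\gamma)+\eta_\gamma e^{-i\phi_j}U_j(\gamma)\big)\Big]. \tag{S6}
$$

*Then, with $\delta=4\eta^2$,*

$$
\mathbb E_\gamma\,\mathrm{KL}(F_\gamma)\le2\eta^2M\sum_{m\ne0}|m|\,\delta^{|m-1|}K_m. \tag{S7}
$$

For bosons we take $\gamma$ uniform on the ball $B_k=\{\gamma\in\mathbb C^k:|\gamma|^2\le\kappa n\}$, embedded in the first $k$ coordinates of $\mathbb C^n$. We will have $w=-c\,\omega$ for a constant $c>0$.

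On $L^2(\mathbb C^k)$, the kernel $e^{-imc\omega}$ defines $(\pi/|m|c)^k$ times a unitary operator, by Plancherel's theorem. Since $B_k$ has volume $(\pi\kappa n)^k/k!$, we get $K_m\le k!/(|m|c\kappa n)^k$. Also, $\delta\le4/9$ implies $\sum_{m\ne0}\delta^{|m-1|}=(1+\delta^2)/(1-\delta)<2.2$. Equation (S7) thus gives

$$
\mathbb E_\gamma\,\mathrm{KL}(F_\gamma)\le4.4\,\eta^2M\,\frac{k!}{(c\kappa n)^k}. \tag{S8}
$$

*Proof of Theorem 2.* Put $V=V_n(2\kappa n)$, let $k$ attain this maximum, and draw $\gamma$ uniformly from $B_k$. Fix $0<\eta_0<\eta\le1/3$. Then fix $\bar n$ so large that $\eta_\gamma:=\eta_0a_\gamma\le\eta$ on $B_k$.

**Step 1: the record hides the phases.** Consider an auxiliary experiment. Draw $\vec\alpha\sim p_0^{\otimes N}$ and $o\sim P(\cdot|\vec\alpha)$, independently of $\gamma$. Define

$$
\phi_j=\omega(\alpha_j,\gamma)+\xi_j\pmod{2\pi},
$$

where the $\xi_j$ are independent noises of visibility $\eta_0$. Write $\mathrm{KL}(\phi|\cdots)$ for the relative entropy of a conditional density of $\phi$. We claim that

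$$
\mathbb E_{o,\gamma}\,\mathrm{KL}(\phi\,|\,o,\gamma)\le4.4\,\eta^2N/V. \tag{S9}
$$

Fix $o$, a layer $I$ of size $M$, and $\alpha_{I^c}$. By Eq. (S4), the conditional density of $\phi_I$ is

$$
\frac1Z\int d\alpha_I\prod_{j\in I}\Big[p_0(\alpha_j)\,\nu_{\eta_0}\big(\phi_j-\omega(\alpha_j,\gamma)\big)\Big]\,
\mathrm{Tr}[E\,D(\alpha_I)\rho D^\dagger(\alpha_I)],
$$

where $Z=\mathrm{Tr}[E\Lambda_0^{\otimes M}(\rho)]$ is almost surely positive. Expanding the product and applying Eq. (S3) turns this into

$$
\sum_{s\in\{0,\pm1\}^M}\eta_\gamma^{|s|}e^{is\cdot\phi_I}\,\mathrm{Tr}\big[\varrho\;D(s\mu)\otimes D^\dagger(s\mu)\big],
\qquad
\varrho=\frac1Z\int\frac{d^{2nM}y}{\pi^{nM}}\,S_y\rho S_y\otimes S_yES_y.
$$

The operator $\varrho$ is positive and independent of $\gamma$. Its trace is one, by Eq. (S3) at $\gamma=0$.

The density is therefore of the form (S6), with $U_j(\gamma)=D_j^\dagger(\mu)\otimes D_j(\mu)$. The two tensor factors contribute equal commutation phases. Hence Eq. (S5) holds with $w=-c\,\omega$, where $c=2\bar n^2/(\bar n^2-1)\ge2$. Equation (S8) gives

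$$
\mathbb E_\gamma\,\mathrm{KL}(\phi_I\,|\,\alpha_{I^c},o,\gamma)\le4.4\,\eta^2|I|/V. \tag{S10}
$$

Now fix $o$ and $\gamma$, and apply the chain rule over the layers of $o$. Given $\alpha_{I^c}$, the phases in earlier layers are independent of $\phi_I$. By convexity, conditioning on $\alpha_{I^c}$ in place of those phases can only increase the average relative entropy of $\phi_I$. Since $(o,\alpha_{I^c})$ is independent of $\gamma$, summing Eq. (S10) over the layers proves Eq. (S9).

For $\vec y\in(\mathbb C^n)^N$, define

$$
\Delta_{\vec y}(\gamma,\phi)=\sum_o\Big|\mathbb E_{\vec\alpha}\,P(o|\vec\alpha+\vec y)\Big[\prod_{j=1}^N\nu_{\eta_0}\big(\phi_j-\omega(\alpha_j,\gamma)\big)-1\Big]\Big|.
$$

The shifted likelihood $P(o|\vec\alpha+\vec y)$ also has the form (S4), so Eq. (S9) applies to it. Equation (S2) and Jensen's inequality give, for every $\vec y$,

$$
\mathbb E_\gamma\int d\phi\;\Delta_{\vec y}(\gamma,\phi)\le\sqrt{8.8\,\eta^2N/V}. \tag{S11}
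$$

**Step 2: reduction to three-peak channels.** Let $P^L_\gamma$ be the distribution of the record for the channel (5) with $\bar n$ replaced by $\bar n+L^2$. A sample from its Gaussian envelope can be written as $\alpha_j+L\zeta_j$, where $\alpha_j\sim p_0$ and $\zeta_j$ is an independent standard complex Gaussian vector. The modulation is then

$$
1+2\eta_0\sin\omega(\alpha_j+L\zeta_j,\gamma)=\nu_{\eta_0}\big(\phi^L_j-\omega(\alpha_j,\gamma)\big),
\qquad\phi^L_j=\tfrac\pi2-L\,\omega(\zeta_j,\gamma).
$$

The triangle inequality gives

$$
\|P^L_\gamma-P^L_0\|_1\le\mathbb E_{\vec\zeta}\;\Delta_{L\vec\zeta}(\gamma,\phi^L). \tag{S12}
$$

For almost every $\vec\zeta$, each nontrivial integer combination of the $\zeta_j$ has a nonzero projection onto $\mathbb C^k$. Fix such a $\vec\zeta$. By the Riemann–Lebesgue lemma, $\mathbb E_\gamma[f(\gamma)e^{is\cdot\phi^L}]\to0$ as $L\to\infty$, for every continuous $f$ and every nonzero $s\in\mathbb Z^N$. Thus $(\gamma,\phi^L)$ converges in distribution to the uniform law on the compact set $B_k\times\mathbb T^N$.

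Because $\sum_oP(o|\cdot)=1$ and $p_0$ has a finite first moment, the functions $\Delta_{\vec y}$ are bounded and Lipschitz on this set, with constants independent of $\vec y$. By the Arzelà–Ascoli theorem, convergence of expectations is uniform over this family. In particular, it applies with $\vec y=L\vec\zeta$. Equations (S11) and (S12), with bounded convergence in $\vec\zeta$, now give

$$
\limsup_{L\to\infty}\mathbb E_\gamma\|P^L_\gamma-P^L_0\|_1\le\sqrt{8.8\,\eta^2N/V}. \tag{S13}
$$

**Step 3: a learner distinguishes the channels.** Take $\eta_0>\epsilon$. For $\gamma\ne0$ we have $\lambda_{\pm\gamma}(\gamma)\to\pm i\eta_0$ as $L\to\infty$. For large $L$, the query $\beta=\gamma$ therefore distinguishes these two channels with probability at least $2/3$, so that $\|P^L_\gamma-P^L_{-\gamma}\|_1\ge2/3$.

The triangle inequality, the symmetry of $B_k$ and Fatou's lemma give $\liminf_L\mathbb E_\gamma\|P^L_\gamma-P^L_0\|_1\ge1/3$. By Eq. (S13), $N\ge V/(79.2\,\eta^2)$. Letting $\eta\downarrow\epsilon$ proves Eq. (4).

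If only the modulus is estimated, take $\eta_0>2\epsilon$ and compare $\Lambda_\gamma$ directly with $\Lambda_0$. The lower limit is then at least $2/3$, so $N\ge4V/(79.2\,\eta^2)$. Letting $\eta\downarrow2\epsilon$ gives the same bound. ∎

### B. Proof of Lemma 1

Assume $\eta>0$. We may take $\eta_\gamma=\eta$. Indeed, replacing each $\phi_j$ independently by a uniform angle, with probability $1-\eta_\gamma/\eta$, lowers the visibility to $\eta_\gamma$ and cannot increase $\mathrm{KL}$. We may also purify $\varrho$ to a unit vector $\psi\in\mathcal H$.

For fixed $\gamma$, the unitaries $U_j(\gamma)=e^{i\hat\theta_j}$ commute. Let $\theta$ be the outcome of measuring them jointly. Then $F_\gamma$ is the density of $\phi=\theta+\xi$, where the $\xi_j$ are independent with density $\nu=\nu_\eta$.

**Step 1: reduction to predicting one phase.** Fix $j$ and put $h_\gamma(\phi_{<j})=\mathbb E[e^{i\theta_j}|\phi_{<j},\gamma]$. The conditional density of $\phi_j$ is $1+2\eta\,\mathrm{Re}(e^{-i\phi_j}h_\gamma)$. By Eq. (S2), its relative entropy is at most $2\eta^2|h_\gamma|^2$. By the chain rule, it suffices to prove

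$$
H:=\mathbb E_\gamma\mathbb E\,|h_\gamma(\phi_{<j})|^2\le\sum_{m\ne0}|m|\,\delta^{|m-1|}K_m. \tag{S14}
$$

The function $h_\gamma$ is bounded by one. It is also smooth, being a ratio of trigonometric polynomials with a strictly positive denominator. Expand

$$
\overline{h_\gamma}(\phi_{<j})=\sum_{s\in\mathbb Z^{j-1}}f_{\gamma s}\,e^{is\cdot\phi_{<j}}.
$$

Let $\hat\nu_s=\mathbb E\,e^{is\cdot\xi}$. This equals $\eta^{|s|}$ on $\{0,\pm1\}^{j-1}$ and vanishes elsewhere. Define

$$
W_{\gamma s}=U_j(\gamma)\prod_{l<j}U_l(\gamma)^{s_l},\qquad
v_s=\hat\nu_s\,\mathbb E_\gamma\,f_{\gamma s}W_{\gamma s}\psi.
$$

Only finitely many $v_s$ are nonzero, and

$$
H=\mathbb E_\gamma\mathbb E\big[e^{i\theta_j}\overline{h_\gamma}(\phi_{<j})\big]=\Big\langle\psi,\sum_sv_s\Big\rangle.
$$

**Step 2: positivity removes the commuting terms.** Cauchy–Schwarz, followed by the addition of nonnegative terms, gives

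$$
H^2\le\Big\|\sum_sv_s\Big\|^2+\sum_{l<j}\Big\|\sum_ss_lv_s\Big\|^2
=\sum_{s,s'}(1+s\cdot s')\langle v_s,v_{s'}\rangle. \tag{S15}
$$

The weight $1+s\cdot s'$ is exactly the integer in the commutation relation

$$
W_{\gamma s}^\dagger W_{\gamma's'}=e^{-i(1+s\cdot s')w(\gamma,\gamma')}\,W_{\gamma's'}W_{\gamma s}^\dagger,
$$

which follows from Eq. (S5). Put $x_{\gamma s}=\overline{f_{\gamma s}}\,W_{\gamma s}^\dagger\psi$, and let $\gamma'$ be an independent copy of $\gamma$. Grouping the terms of Eq. (S15) by $m=1+s\cdot s'$ gives

$$
H^2\le\sum_{m\ne0}m\;\mathbb E_{\gamma,\gamma'}\,e^{-imw(\gamma,\gamma')}
\sum_{s\cdot s'=m-1}\hat\nu_s\hat\nu_{s'}\langle x_{\gamma's'},x_{\gamma s}\rangle. \tag{S16}
$$

**Step 3: a contraction controls the inner sum.** Consider one angle, and let $e_s(\xi)=e^{-is\xi}$ for $s\in\mathbb Z$. For complex $z\ne0$, define a finite-rank operator $C_z$ on $L^2(\nu)$ by

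$$
\langle e_{s'},C_ze_s\rangle_{L^2(\nu)}=\hat\nu_s\hat\nu_{s'}\,z^{ss'}.
$$

This is well defined because $\nu$ is bounded above and bounded away from zero. We claim that

$$
\|C_z\|\le1\quad\text{for }|z|=\delta\text{ and for }|z|=\delta^{-1}. \tag{S17}
$$

Let $g=\sum_sg_se_s$ and $g_\pm=(g_1\pm g_{-1})/\sqrt2$, and use the same notation for $g'$. Since $z^{ss'}=1$ when $ss'=0$,

$$
\langle g',C_zg\rangle=\overline{\mathbb E_\nu g'}\;\mathbb E_\nu g
+\eta^2\big[(z+z^{-1}-2)\,\overline{g'_+}g_++(z-z^{-1})\,\overline{g'_-}g_-\big]. \tag{S18}
$$

Let $R=g_1e_1+g_{-1}e_{-1}$. The function $|R|^2$ has period $\pi$, and

$$
\tfrac12\big[\nu(\xi)^{-1}+\nu(\xi+\pi)^{-1}\big]=(1-\delta\cos^2\xi)^{-1}\le(1-\delta)^{-1}.
$$

With integrals taken over the uniform measure, it follows that

$$
\Big(\int|R|^2\Big)^2=\Big|\int\overline R\,(g-\mathbb E_\nu g)\Big|^2
\le\mathrm{Var}_\nu(g)\int\frac{|R|^2}{\nu}\le\frac{\mathrm{Var}_\nu(g)}{1-\delta}\int|R|^2.
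$$

Hence $|g_+|^2+|g_-|^2\le\mathrm{Var}_\nu(g)/(1-\delta)$. On the two circles in Eq. (S17), the second term of Eq. (S18) is therefore at most $\sqrt{\mathrm{Var}_\nu(g)\mathrm{Var}_\nu(g')}$ times

$$
\frac{\eta^2(\delta+\delta^{-1}+2)}{1-\delta}=\frac{(1+\delta)^2}{4(1-\delta)}\le\frac{169}{180}<1.
$$

Since $\|g\|^2=|\mathbb E_\nu g|^2+\mathrm{Var}_\nu(g)$, Cauchy–Schwarz proves Eq. (S17).

The tensor power $C_z^{\otimes(j-1)}\otimes\mathbb 1_{\mathcal H}=\sum_\ell z^\ell Q_\ell$ is a Laurent polynomial in $z$, and it is a contraction on the same two circles. Cauchy's estimate gives

$$
\|Q_\ell\|\le\delta^{|\ell|}, \tag{S19}
$$

independently of $j$.

**Step 4: conclusion.** Define $X_\gamma\in L^2(\nu^{\otimes(j-1)})\otimes\mathcal H$ by

$$
X_\gamma(\xi)=\sum_sx_{\gamma s}e^{-is\cdot\xi}=h_\gamma(\hat\theta_{<j}+\xi)\,U_j^\dagger(\gamma)\psi.
$$

The second expression shows that $\mathbb E_\gamma\|X_\gamma\|^2=H$. The first shows that the inner sum in Eq. (S16) equals $\langle X_{\gamma'},Q_{m-1}X_\gamma\rangle$.

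The $m$th expectation in Eq. (S16) is thus the quadratic form, evaluated at $X$, of the tensor product of $Q_{m-1}$ with an operator of norm $K_m$ on $L^2(q)$. By Eq. (S19),

$$
H^2\le\sum_{m\ne0}|m|\,K_m\,\delta^{|m-1|}\,H.
$$

This proves Eq. (S14), and with it the lemma. ∎

### C. Lower bound at finite energy

*Proof of Theorem 3.* Put $V=V_n(\kappa n)$, let $k$ attain this maximum, and draw $\gamma$ uniformly from $B_k$. The assumptions give $\bar n\ge16$ and $a_\gamma\le e^{64/255}<4/3$. Hence $\eta_\gamma:=\eta_0a_\gamma\le\eta:=4\eta_0/3\le1/3$.

We first bound the effect of one layer. Let $\rho$ be a state of $M$ registers that is independent of $\gamma$. Draw $y$ with density $\pi^{-nM}\mathrm{Tr}[S_y\rho S_y]$, and let $\rho_y$ be the state proportional to $S_y\rho S_y$. Let $F_{y,\gamma}$ be the density (S6) for $\varrho=\rho_y$ and $U_j=D_j^\dagger(\mu)=e^{i\hat\theta_j}$.

Since $2\sin\omega=ie^{-i\omega}-ie^{i\omega}$, Eq. (S3) gives

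$$
\Lambda_\gamma^{\otimes M}(\rho)=\mathbb E_y\,S_yF_{y,\gamma}\big(\hat\theta+\tfrac\pi2\big)S_y,
\qquad\Lambda_0^{\otimes M}(\rho)=\mathbb E_y\,S_y^2.
$$

The difference $\Lambda_0^{\otimes M}(\rho)-\Lambda_\gamma^{\otimes M}(\rho)$ is traceless. It is bounded above by the positive operator $\mathbb E_yS_y(1-F_{y,\gamma})_+(\hat\theta+\frac\pi2)S_y$.

Let $G_{y,\gamma}$ be the density of $\hat\theta+\frac\pi2$ in the state $S_y^2$. Using $0\le(1-F)_+\le1$, we obtain

$$
\begin{aligned}
\|\Lambda_\gamma^{\otimes M}(\rho)-\Lambda_0^{\otimes M}(\rho)\|_1
&\le2\,\mathbb E_y\!\int(1-F_{y,\gamma})_+\,G_{y,\gamma}\\
&\le\mathbb E_y\big[\|F_{y,\gamma}-1\|_1+\|G_{y,\gamma}-1\|_1\big].
\end{aligned}
$$

Equation (S8), with $c=\bar n^2/(\bar n^2-1)\ge1$, gives $\mathbb E_\gamma\mathrm{KL}(F_{y,\gamma})\le4.4\eta^2M/V$.

The density $G_{y,\gamma}$ is a product, and the $\ell$th Fourier coefficient of each factor has modulus $e^{-\ell^2\bar n|\mu|^2/2}$. Applying Eq. (S2) to each factor, and extending the Gaussian integral from $B_k$ to $\mathbb C^k$, gives

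$$
\mathbb E_\gamma\mathrm{KL}(G_{y,\gamma})\le2M\sum_{\ell\ge1}\mathbb E_\gamma e^{-\ell^2\bar n|\gamma|^2}
\le\frac{2M}{V}\sum_{\ell\ge1}\frac1{(\ell^2\bar n)^k}\le\frac{3.3\,\eta_0^2M}{V}.
$$

Combining these estimates through Eq. (S2), we find

$$
\mathbb E_\gamma\|\Lambda_\gamma^{\otimes M}(\rho)-\Lambda_0^{\otimes M}(\rho)\|_1
\le\big(\tfrac43\sqrt{8.8}+\sqrt{6.6}\big)\eta_0\sqrt{M/V}\le6.6\,\eta_0\sqrt{M/V}. \tag{S20}
$$

Now consider the hybrid experiments in which the first $t$ layers use $\Lambda_0$ and the others use $\Lambda_\gamma$. Consecutive hybrids differ in one layer. The input to that layer, together with the classical record, is independent of $\gamma$, and later operations cannot increase the trace norm.

Apply Eq. (S20) conditionally on the record and sum over the layers. The mean trace-norm difference of the final outputs is at most

$$
6.6\,\eta_0V^{-1/2}\;\mathbb E\sum_t\sqrt{M_t}\le6.6\,\eta_0\sqrt{NT/V},
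$$

where the expectation is taken under $\Lambda_0$. Success probability $2/3$ requires this difference to be at least $2/3$, which gives Eq. (6). ∎

## S4. Qudit Pauli channels

We prove Theorem 4. The Weyl operators $W_a$, $a\in\mathbb F_d^{2n}$, satisfy $W_aW_b=e^{2\pi i[a,b]/d}W_bW_a$, where $[\cdot,\cdot]$ is the symplectic form. A Pauli channel is a channel diagonal in this basis, with eigenvalues defined by $\Lambda^\dagger(W_a)=\lambda(a)W_a$.

*Upper bound.* All the operators $W_a^{\otimes d}$ commute. Prepare a common eigenvector, apply $\Lambda^{\otimes d}$, and measure in a common eigenbasis. For each $a$, the ratio of the final to the initial eigenvalue has modulus one and mean $\lambda(a)^d$.

By Chebyshev's inequality, $\lceil3\epsilon^{-2d}\rceil$ repetitions estimate this mean to within $\epsilon^d$. Since $\big||u|^{1/d}-|v|^{1/d}\big|\le|u-v|^{1/d}$, they determine $|\lambda(a)|$ to within $\epsilon$.

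Alternatively, the $W_a$ are covered by $d^n+1$ commuting families [16]. The same procedure on single copies, repeated $\lceil3\epsilon^{-2}\rceil$ times for each family, gives the other term in Eq. (7). Both schemes run in one layer.

*Lower bound.* Put $\eta=5\epsilon\le1/3$. For $a\ne0$, let $\Lambda_a$ measure an angle $\phi$ with POVM density $1+\eta e^{i\phi}W_a^\dagger+\eta e^{-i\phi}W_a$ and then prepare the state

$$
d^{-n}\big(1+\tfrac12e^{i\phi}W_a^\dagger+\tfrac12e^{-i\phi}W_a\big).
$$

Integrating over $\phi$ gives

$$
\Lambda_a(\rho)=d^{-n}\big(\mathrm{Tr}[\rho]\,\mathbb 1+\tfrac\eta2\mathrm{Tr}[\rho W_a^\dagger]W_a+\tfrac\eta2\mathrm{Tr}[\rho W_a]W_a^\dagger\big).
$$

This is a Pauli channel with $\lambda(a)\ge\eta/2>2\epsilon$. Replacing $\phi$ by a uniform angle gives the completely depolarizing channel, for which $\lambda(a)=0$. A successful scheme distinguishes the two.

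Let $F_a$ be the density (S6) for the scheme's input state, with $U_j(a)=W_a$ acting on register $j$. Data processing and Eq. (S2) give $\mathrm{KL}(F_a)\ge2/9$ for every $a\ne0$. If the scheme chooses its input at random, this holds on average over that choice, which suffices.

Take $q$ uniform on $\mathbb F_d^{2n}$, so that $\mathbb E_a\mathrm{KL}(F_a)\ge1/6$. Unitarity of the discrete Fourier transform gives $K_m=d^{-n}$ when $d\nmid m$, whereas $K_m=1$ when $d\mid m$. With $\delta=(10\epsilon)^2\le4/9$, Lemma 1 yields

$$
\frac16\le\frac{\delta N}{2}\left[d^{-n}\frac{1+\delta^2}{(1-\delta)^2}+d\,\delta^{d-1}\frac{1+\delta^2}{(1-\delta^d)^2}\right]
\le2N\big(\delta\,d^{-n}+d\,\delta^d\big).
$$

Hence $N\ge\frac1{24}\min\{d^n(10\epsilon)^{-2},\,d^{-1}(10\epsilon)^{-2d}\}$. ∎
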